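# A short proof of the subadditivity bounds for the master equality polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Fukasawa and Günlük studied how many terms subadditivity conditions must have in order to imply validity for the master equality polyhedron with $m$ rows. Two terms suffice when $m\le 2$, and four suffice when $m=3$. For every $m\ge3$ there is an instance in which $3\cdot2^{m-3}$ terms do not suffice, even with the complementarity and normalization conditions. We give a short, self-contained proof of this theorem, with the same constants, by treating the negative of the right-hand side as one more summand. The upper bounds then follow from a sign argument with two cases, and the lower bound follows from one explicit matrix. We also show that a violated facet can be found with one linear program when $m\le3$. Finally, using a matrix of Alon and Vũ, we raise the lower bound to $(cm)^{m/2}$ for a constant $c>0$ and all large $m$.

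## 1 Introduction

In [7], Gomory described the nontrivial facets of the master group polyhedra by means of two-term subadditivity and complementarity. Dash, Fukasawa and Günlük [4] extended this description to the master equality polyhedron (MEP) with one row, and in [5] they turned to several rows.

For positive integers $m$ and $n$, let $I=[-n,n]^m\cap\mathbb Z^m$, and let $r\in I$ be nonzero and nonnegative. The MEP is

$$K^m(n,r)=\operatorname{conv}\Big\{x\in\mathbb Z^I:\ \sum_{i\in I} i\,x_i=r,\ x\ge0\Big\}.$$

A vector $\pi\in\mathbb R^I$ is *$k$-term subadditive* if

$$\pi_{i_1}+\dots+\pi_{i_l}\ \ge\ \pi_{i_1+\dots+i_l}\tag{SA}$$

whenever $l\le k$ and the vectors $i_1,\dots,i_l$ and their sum lie in $I$. Terms may be repeated, and the case $l=0$ reads $\pi_{\mathbf 0}\le0$. With $e_d$ the $d$th unit vector, the *complementarity* and *normalization* conditions are

$$\pi_i+\pi_{r-i}=\pi_r\qquad\text{whenever } i,\ r-i\in I,\tag{RCO}$$

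$$\pi_r=1,\qquad \pi_{-ne_d}=0\quad(d=1,\dots,m).\tag{NC}$$

The main result of [5] is the following. Result numbers for that paper refer to its February 2009 version.

**Theorem 1.1** ([5], Theorems 4.4 and 4.7, Corollaries 5.6 and 6.5)

*(a) Let $k=2$ if $m\le2$, and let $k=4$ if $m=3$. For all $n$ and $r$, if $\pi$ is $k$-term subadditive, then $\pi x\ge\pi_r$ is valid for $K^m(n,r)$.*

*(b) Let $m\ge3$ and $k=3\cdot2^{m-3}$. There are $n$, $r$ and a $k$-term subadditive vector $\pi$ satisfying (RCO) and (NC) such that $\pi x\ge1$ is not valid for $K^m(n,r)$.*

Thus, for three rows, four terms are both necessary and sufficient.

The proof of (a) for $m=3$ in [5] goes through four cases, two of which split further. The proof of (b) builds two recursive families of points and shows that neither has short sums in $I$. It then analyzes both families a second time in order to obtain (RCO).

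Buchin, Matoušek, Moser and Pálvölgyi [2] studied the underlying problem on vectors in a box. They showed that fewer than $4(2m)^m$ terms always suffice, and that at least $(cm)^{m/4}$ are needed for even $m$. Their lower bound is asymptotic, and it relies on a construction of Alon and Vũ [1] and on Lemma 6.1 of [5]. Recent work of Han [8] and of Kuhlmann, Oertel and Wengiel [9] treats long minimal sequences of sign vectors in high dimension.

In this paper we prove Theorem 1.1 from first principles, working with collections of vectors that sum to zero. The device of adding or deleting one term to pass to such a collection appears in [2] and [8]. Here it shortens both halves of the proof.

- In (a), every coordinate that matters takes both signs, and this leaves only two configurations of sign patterns.
- In (b), we place $-r$ among the vectors whose short sums avoid $I$. Complementarity then needs no second analysis, and one matrix serves for all $m\ge3$.

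The paper is organized as follows. Section 2 fixes notation. Sections 3 and 4 prove parts (a) and (b). Section 5, which is not needed for Theorem 1.1, gives two further consequences.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector in $\mathbb R^m$, and $|t|$ for the sum of the components of a nonnegative vector $t$. The set $I$ is symmetric, so a vector lies in $I$ exactly when its negative does.

An integer point $x$ of $K^m(n,r)$ is a way of writing $r$ as a sum of elements of $I$, and $\pi x$ is the total $\pi$-value of the terms. Hence $\pi x\ge\pi_r$ is valid whenever $\pi$ satisfies (SA) for every $l$.

## 3 Validity via subadditivity for $m\le3$

We begin with a statement about vectors in the box $[-n,n]^m$. The two estimates at the end of its proof are taken from Case 4 of Lemma 4.6 in [5]. The reduction to them replaces the rest of that case analysis.

**Lemma 3.1** *Let $m\le3$, and consider a collection of at least two vectors in $[-n,n]^m$ with sum zero. If no two of them have their sum in the box, then $m=3$ and some four of them have their sum in the box.*

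**Proof.** Discard the coordinates in which all the vectors vanish. Label each entry $+$ or $-$, so that entries labelled $+$ are nonnegative and entries labelled $-$ are nonpositive. Vectors *agree* in a coordinate if they have the same label there. As the total is zero, there is no coordinate in which all the vectors agree.

In a coordinate where two vectors disagree, their sum lies in $[-n,n]$. The hypothesis therefore gives:

> $(*)$ Any two vectors agree in some coordinate. If they agree in only one, their sum has absolute value greater than $n$ in that coordinate.

Let $B$ be a minimal subcollection that has no coordinate of common agreement. By $(*)$, $|B|\ge3$. By minimality, each member of $B$ has a coordinate in which it differs from all the other members. These coordinates are distinct, because $|B|\ge3$. Hence $m=|B|=3$. After reflecting coordinates together with their labels, the sign patterns of $B$ are

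$$p_1=(-++),\qquad p_2=(+-+),\qquad p_3=(++-).$$

By $(*)$ their opposites are absent, so any other pattern is $(+++)$ or $(---)$.

*Case 1: some vector has pattern $(---)$.* Take it together with $B$. Any two of these four vectors agree in exactly one coordinate, and each coordinate has two labels $+$ and two labels $-$. By $(*)$, each coordinate of their sum is a number in $(n,2n]$ plus a number in $[-2n,-n)$. So the sum lies in the box.

*Case 2: no vector has pattern $(---)$.* By symmetry, assume that $p_1$ is the least frequent of $p_1,p_2,p_3$. Form disjoint triples with patterns $p_1,p_2,p_3$ that use all the vectors of pattern $p_1$. By $(*)$, the sum of each triple has first coordinate greater than $-n+n=0$. There is at least one triple, and all remaining vectors have nonnegative first coordinate. The total is therefore nonzero, a contradiction. ∎

**Proof of Theorem 1.1(a).** We show by induction on $l$ that (SA) holds for every $l$. Let $l>k$, let $i=i_1+\dots+i_l\in I$, and put $i_0=-i$.

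Lemma 3.1, applied to $i_0,\dots,i_l$, gives between $2$ and $k$ terms whose sum is in $I$. The remaining terms also have their sum in $I$, and there are at least $l+1-k\ge2$ of them. So both parts have between $2$ and $l-1$ terms. Let $J$ index the part that does not contain $i_0$, and let $j$ be its sum. Two uses of the induction hypothesis give

$$\sum_{h=1}^l\pi_{i_h}\ \ge\ \pi_j+\sum_{h\in\{1,\dots,l\}\setminus J}\pi_{i_h}\ \ge\ \pi_i. \qquad ∎$$

The same proof works when the box has a different half-width $n_d$ in each coordinate $d$.

## 4 Lower bounds on the number of terms

### 4.1 From sums to invalid inequalities

The next lemma is modelled on Lemma 6.1 of [5]. The assumption $-r\in V$ takes the place of the additional hypothesis that has to be verified there.

**Lemma 4.1** *Let $k\ge2$, and let $V\subseteq I$ contain $-r$. Allowing repeated terms, suppose that $r$ is a sum of elements of $V$, and that no sum of $l$ elements of $V$ with $2\le l\le k$ lies in $I$. Then there is a $k$-term subadditive vector satisfying (RCO) and (NC) whose inequality $\pi x\ge1$ is not valid for $K^m(n,r)$.*

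**Proof.** We have $r\notin V$, since otherwise $r+(-r)$ would be a forbidden sum. Define

$$\pi_i=\begin{cases}0& \text{if } i\in V\cup\{\mathbf 0\},\\ 1& \text{if } i=r,\\ 1/2&\text{otherwise.}\end{cases}$$

Writing $r$ as a sum of elements of $V$ gives a point $x\in K^m(n,r)$ with $\pi x=0$.

To check (SA), let $i=i_1+\dots+i_l\in I$ with $l\le k$. After deleting zero terms, we may assume that all terms are nonzero and that $l\ge2$. Some term, say $i_1$, lies outside $V$, and it contributes at least $1/2$. This is enough unless $i=r$. In that case a second term lies outside $V$, for otherwise

$$(-r)+i_2+\dots+i_l=-i_1\in I$$

would be a forbidden sum. So (SA) holds.

Condition (RCO) is clear for $i\in\{\mathbf 0,r\}$. For other $i$, both $\pi_i$ and $\pi_{r-i}$ are at most $1/2$, while their sum is at least $1$ by (SA).

Finally, put $\alpha_d=\pi_{-ne_d}/n\ge0$, and replace $\pi_i$ by $(\pi_i+\alpha^Ti)/(1+\alpha^Tr)$. Adding a linear function and rescaling preserves (SA) and (RCO). The new vector satisfies (NC), and its value at $x$ is $\alpha^Tr/(1+\alpha^Tr)<1$. ∎

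### 4.2 The construction

Fix $m\ge3$ and $k=3\cdot2^{m-3}$. For $t=(t_0,\dots,t_m)$, write $s_j=t_1+\dots+t_j$. Let $A$ be the matrix, with columns $a_0,\dots,a_m$, for which $y=At$ is given by

$$\begin{aligned}
y_1&=t_0-t_1+t_2, & y_j&=s_{j-1}-t_j\quad(3\le j\le m-1),\\
y_2&=t_0+t_1-t_2, & y_m&=s_{m-1}-(t_0+t_m)/2 .
\end{aligned}$$

For example, when $m=5$,

$$A=\begin{bmatrix}1&-1&1&0&0&0\\ 1&1&-1&0&0&0\\ 0&1&1&-1&0&0\\ 0&1&1&1&-1&0\\ -\frac12&1&1&1&1&-\frac12\end{bmatrix}.$$

Each middle row doubles the number of terms, and the last row triples it. This mechanism comes from the recursions in [5]. The column $a_0$ lets us close up the system to a zero sum.

**Lemma 4.2** *(i) If $t\in\mathbb Z_+^{m+1}$, $|t|\ge2$ and $At\in(-1,1]^m$, then $|t|\ge k+1$.*

*(ii) There is a positive integer vector $w$ with $Aw=\mathbf 1$ and $|w|=3k+1$.*

**Proof.** (i) Since $y_1-y_2=2(t_2-t_1)$ has absolute value less than $2$, we have $t_1=t_2$. If both were zero, the inequalities $y_j>-1$ would give in turn $t_3=\dots=t_{m-1}=0$ and $t_0+t_m<2$, contrary to $|t|\ge2$. So $s_2-1\ge1$. The inequalities $y_j\le1$ now give

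$$\begin{aligned}
s_j-1&=2s_{j-1}-y_j-1\ \ge\ 2(s_{j-1}-1)\qquad(3\le j\le m-1),\\
|t|-1&=3s_{m-1}-2y_m-1\ \ge\ 3(s_{m-1}-1).
\end{aligned}$$

Hence $|t|-1\ge3\cdot2^{m-3}$.

(ii) Take $w_0=1$, $w_1=w_2=2$, $w_j=3\cdot2^{j-3}$ for $3\le j\le m-1$, and $w_m=2k-1$. Then $w_1+\dots+w_j=3\cdot2^{j-2}+1$ for $2\le j\le m-1$, and both claims follow by substitution. ∎

It remains to pass from the half-open box to a closed one. Small perturbations are used for this purpose in [5] and [2]. We move all columns by the same multiple of $\mathbf 1$, as suggested by the three-dimensional example in the introduction of [2]. The multiple is chosen so that the weighted sum becomes zero.

**Proof of Theorem 1.1(b).** Put

$$N=3k+1,\qquad n=2(N+1),\qquad v_j=2(Na_j-\mathbf 1),\qquad V=\{v_0,\dots,v_m\}.$$

The entries of $A$ are half-integers in $[-1,1]$, so $V\subseteq I$. Let $r=-v_m=(2,\dots,2,N+2)$. By Lemma 4.2(ii),

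$$\sum_j w_jv_j=2(NAw-|w|\mathbf 1)=\mathbf 0 .$$

Removing one copy of $v_m$ expresses $r$ as a sum of elements of $V$.

Now suppose that $\sum_j t_jv_j\in I$, where $t\in\mathbb Z_+^{m+1}$ and $l=|t|$ satisfies $2\le l\le k$. With $y=At$, this says that $|Ny_d-l|\le N+1$ for all $d$. Since $N>2(k+1)$, we obtain

$$-1\ <\ -1+\frac{l-1}{N}\ \le\ y_d\ \le\ 1+\frac{l+1}{N}\ <\ \frac32.\tag{1}$$

Each $2y_d$ is an integer, so $y\in(-1,1]^m$. This contradicts Lemma 4.2(i). Hence Lemma 4.1 applies, and the proof is complete. ∎

**Example 4.3** For $m=3$, after halving all the data, we have $n=11$ and $r=(1,1,6)$. The set $V$ consists of

$$(9,9,-6),\quad(-11,9,9),\quad(9,-11,9),\quad(-1,-1,-6).$$

With multiplicities $1,2,2,5$ these vectors sum to zero. No sum of two or three of them lies in $[-11,11]^3$.

## 5 Two further consequences

### 5.1 Separation with one linear program

In [5], the bounds of Theorem 1.1(a) are used to find a violated facet by solving two linear programs over a set called a polaroid. With a different normalization, one program is enough. The method is to shoot a ray from an interior point, as in Conforti and Wolsey [3].

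Let $m\le3$, let $k$ be as in Theorem 1.1(a), and write $K=K^m(n,r)$. This set is a polyhedron, since the integer hull of a rational polyhedron is a polyhedron [10]. Define

$$S=\Big\{\pi\in\mathbb R^I:\ \pi\text{ is $k$-term subadditive},\ \ \pi_{e_1}=\dots=\pi_{e_m}=0,\ \ \sum_{i\in I}\pi_i=1\Big\}.$$

This system has $O(|I|^k)$ constraints, a number polynomial in $n$.

**Theorem 5.1** *Let $m\le3$, and let $x^*\ge0$ satisfy $\sum_i i\,x^*_i=r$. If $x^*\in K$, then $\pi x^*-\pi_r\ge0$ for all $\pi\in S$. Otherwise the minimum of $\pi x^*-\pi_r$ over $S$ is negative and is attained at an extreme point, and for every optimal extreme point $\pi$ the inequality $\pi x\ge\pi_r$ defines a facet of $K$.*

**Proof.** The first claim is Theorem 1.1(a).

Let $f_r\in\mathbb R^I$ be the unit vector indexed by $r$, and let $x^0$ be obtained by adding $1$ to every component of $f_r$. The set $K$ contains $f_r$ and has the recession cone $\{z\ge0:\sum_i i\,z_i=\mathbf 0\}$. As $\sum_{i\in I}i=\mathbf 0$, the point $x^0$ is interior to $K$ relative to the space $\sum_i i\,x_i=r$. So each facet has a unique description $\pi x\ge\eta$ with $\pi_{e_1}=\dots=\pi_{e_m}=0$ and $\pi x^0-\eta=1$.

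If the facet lies in no hyperplane $x_i=0$, then $\pi\in S$ and $\eta=\pi_r$. This follows from the standard exchange argument (see [5], Lemma 2.4). Each $i\in I$ is used by some integer point of the facet, and replacing one copy of $i$ by terms with sum $i$ gives (SA) for every $l$. Applying (SA) to an integer point of the facet gives $\eta\ge\pi_r$, and $f_r\in K$ gives the reverse inequality. Thus $\sum_i\pi_i=\pi x^0-\pi_r=1$.

Now suppose $x^*\notin K$. Let $y=(1-\theta)x^0+\theta x^*$ be the last point of the segment from $x^0$ to $x^*$ that lies in $K$. Then $0<\theta<1$, so $y$ is strictly positive. The normalized facets through $y$ therefore form a nonempty set $F\subseteq S$. For each $\pi\in S$, Theorem 1.1(a) gives

$$0\le\pi y-\pi_r=(1-\theta)+\theta(\pi x^*-\pi_r).$$

Hence the minimum is $-(1-\theta)/\theta<0$, and it is attained exactly by those $\pi\in S$ that are tight at $y$.

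By Farkas' lemma, such a $\pi$ is a nonnegative combination of members of $F$ plus a linear function of $i$. The conditions $\pi_{e_d}=0$ make the linear function vanish, and $\sum_i\pi_i=1$ makes the combination convex. So the optimal face is $\operatorname{conv}F$, and its extreme points belong to $F$. ∎

### 5.2 A larger bound for many rows

We use Proposition 3.4.3 of Alon and Vũ [1], as quoted in [2, Proposition 3.1]. It provides a constant $c>0$ and, for all large $m$, an $m\times(m+1)$ matrix $C$ of rank $m$ with entries $\pm1$ such that every nonzero integer solution of $Cz=\mathbf 0$ has a component of absolute value at least $(cm)^{m/2}$.

Applying the shift of Section 4 to $C$ avoids the doubling of the dimension in [2, Corollary 3.3], and so improves the exponent there from $m/4$ to $m/2$.

**Corollary 5.2** *For all large $m$, the conclusion of Theorem 1.1(b) holds for some $k\ge(cm)^{m/2}-1$.*

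**Proof.** Let $z$ generate the integer kernel of $C$, and let $c_0,\dots,c_m$ be the columns. By changing the signs of columns and then of rows, assume that $z\ge0$ and $c_0=\mathbf 1$. Put

$$L=|z|,\qquad k=L-1,\qquad N=L+1,\qquad n=N+1,\qquad v_j=\mathbf 1-Nc_j,\qquad r=-v_0=L\mathbf 1 .$$

Then $v_j\in I$ and $\sum_jz_jv_j=r$.

Suppose that $\sum_jt_jv_j\in I$ with $t\in\mathbb Z_+^{m+1}$ and $2\le|t|\le k$. As in (1), the components of $Ct$ lie strictly between $-1$ and $2$. They all have the parity of $|t|$, so $Ct$ equals $\mathbf 0$ or $c_0$. Thus $t$ or $t-(1,0,\dots,0)$ is an integer multiple of $z$, and $|t|\equiv0$ or $1\pmod L$. This is impossible, so Lemma 4.1 applies with $V=\{v_0,\dots,v_m\}$. ∎

## 6 Conclusions

Both parts of Theorem 1.1 become shorter once $-r$ is treated like any other summand. The upper bounds reduce to Lemma 3.1, and the lower bound reduces to the doubling inequalities of Lemma 4.2. Lemma 4.1 supplies complementarity and normalization directly from the absence of short sums.

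We have not revisited the auxiliary results of [5] on arbitrary polaroids, or its reduced list of two-term conditions for $m=2$. Our arguments also leave the exact number of terms undetermined for $m\ge4$.

## References

[1] N. Alon and V. H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *Journal of Combinatorial Theory, Series A* **79**, 133–160 (1997).

[2] K. Buchin, J. Matoušek, R. A. Moser and D. Pálvölgyi, Vectors in a box, *Mathematical Programming* **135** (2012). Result numbers refer to arXiv:0912.0424.

[3] M. Conforti and L. A. Wolsey, "Facet" separation with one linear program, *Mathematical Programming* **178**, 361–380 (2019).

[4] S. Dash, R. Fukasawa and O. Günlük, On a generalization of the master cyclic group polyhedron, *Mathematical Programming* **125**, 1–30 (2010).

[5] S. Dash, R. Fukasawa and O. Günlük, The master equality polyhedron with multiple rows, *Mathematical Programming* **132**, 125–151 (2012). Preprint dated February 17, 2009.

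[6] S. Dash, R. Fukasawa and O. Günlük, IBM Research Report RC24746 (2009), the report version of [5] used in [2].

[7] R. E. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications* **2**, 451–558 (1969).

[8] B. Han, Prescribing the shortest trade in a simple game, arXiv:2612.39748 (2026), Section 8.1.

[9] S. Kuhlmann, T. Oertel and N. Wengiel, Davenport constants of high-dimensional integer sets, arXiv:2611.14140 (2026).

[10] R. R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, *Mathematical Programming* **7**, 223–235 (1974).
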